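# A Short Convergence Proof for the Coalition Proposal Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Coalition Proposal dynamics of Hamed and Shamma, the players of a transferable utility game propose coalitions at random and adjust their aspirations in steps of size $\delta$. Suppose that the game has a core solution, and that the coalition values, the initial aspirations, and at least one core allocation lie on the grid $\delta\mathbb Z$. Hamed and Shamma showed that the dynamics then reach a core solution with probability one from any feasible initial state. We give a shorter, self-contained proof. It fixes a core solution and considers a reachable state in which the fewest players ask for more than that solution gives them. From such a state, it suffices to propose singletons and coalitions of the fixed core partition.

## I. INTRODUCTION

When agents gain by cooperating, they must settle who works with whom and how the gains are shared. A core solution settles both questions in a way that no group can improve upon. It is natural to ask whether agents can find one by trial and error, without a coordinator.

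Arnold and Schwalbe [2] study this question for best replies with experimentation, and Nax [3] studies it for aspiration adaptation. Hamed and Shamma [1] introduce the Coalition Proposal algorithm for general transferable utility (TU) games. Their main theorem states that, under a grid assumption, the algorithm converges almost surely to a core solution if there is one. Their later paper [4] treats related pairwise dynamics for bipartite $B$-matchings by an argument in the style of the Hungarian method. We know of no proof of the theorem of [1] other than the original.

That proof first shows that core allocations attain the maximum welfare and that allocations can be exchanged between core solutions. It divides the feasible states into four classes and steers the dynamics in two stages. The first stage decreases the $\ell_1$ distance to a fixed core allocation. The second must then assemble a partition from coalitions that have no surplus left. The algorithm rejects such coalitions, so each one is formed by a deliberate failure followed by a success.

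The proof given here needs no welfare maximization, exchange property, classification of states, distance function, or second stage. It rests on two observations. First, a player without a coalition can always retreat to its singleton, so a partition is always within reach. Second, call a player overpaid if it asks for more than it gets in a fixed core solution. If no coalition of the core partition blocks but some other coalition does, then a single proposal leaves an overpaid player without a coalition, and its retreat reduces the number of overpaid players. This cannot happen once that number is minimal.

Several ingredients come from earlier work. From [1] we keep the plan of steering with the help of a fixed core solution, the two comparisons with that solution that underlie its Propositions 8 and 9, and the remark that coalitions of one partition do not break each other. Each is proved below where it is used. Tracking overpaid players and favoring the coalitions of a target partition are ideas from the literature on accessibility of the core; see Sengupta and Sengupta [5] and especially Kóczy and Lauwers [6] and Béal, Rémila, and Solal [7]. Those papers concern sequences of dominating outcomes, which obey a different transition rule, and none of their results is used here.

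Sections II and III describe the games and the algorithm. Section IV states and proves the theorem. Section V follows the argument on a small game, and Section VI concludes.

## II. TRANSFERABLE UTILITY GAMES

**Definition 1.** A **TU game** $(N,v)$ consists of a player set $N=\{1,\dots,n\}$ and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For $\mathbf y\in\mathbb R^n$ and $S\subseteq N$, write $y(S)=\sum_{i\in S}y_i$. The coalition $S$ **blocks** $\mathbf y$ if $y(S)<v(S)$.

**Definition 2.** A **core solution** is a pair $(\mathbf x,\rho)$ such that no coalition blocks $\mathbf x\in\mathbb R^n$, the family $\rho$ is a partition of $N$, and $x(T)=v(T)$ for every $T\in\rho$.

## III. COALITION PROPOSAL ALGORITHM

Fix a step size $\delta>0$. The algorithm of [1] maintains a **state** $(\mathbf a,\mathcal C)$. Here $\mathbf a$ is the vector of aspirations, initialized in $(\delta\mathbb Z)^n$, and $\mathcal C$ is a family of disjoint nonempty coalitions, called the **formed** coalitions. A player is **free** if it belongs to no formed coalition.

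At each iteration, a player $i$ and a set $S\subseteq N\setminus\{i\}$ are drawn uniformly and independently of the past, and $i$ **proposes** $J=S\cup\{i\}$. There are two outcomes.

1. **Success**, if $a(J)+\delta\le v(J)$. The aspiration $a_i$ increases by $\delta$, every formed coalition that meets $J$ is dissolved, and $J$ is formed.
2. **Failure**, otherwise. If $i$ is not free, nothing changes. If $i$ is free, then $a_i$ is replaced by $\max\{v(\{i\}),\,a_i-\delta\}$, and $\{i\}$ is formed if the new aspiration equals $v(\{i\})$.

A state is **reachable** from another if some finite, possibly empty, sequence of proposals leads to it. Every such sequence has positive probability.

## IV. ANALYSIS OF THE COALITION PROPOSAL ALGORITHM

### A. The Convergence Theorem

**Definition 3.** A state $(\mathbf a,\mathcal C)$ with $\mathbf a\in(\delta\mathbb Z)^n$ is **feasible** if $a_i\ge v(\{i\})$ for every $i\in N$ and $a(S)\le v(S)$ for every $S\in\mathcal C$.

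**Assumption 1.** All values of $v$ belong to $\delta\mathbb Z$, and the game has a core solution $(\mathbf x,\rho)$ with $\mathbf x\in(\delta\mathbb Z)^n$.

This is the assumption of [1] for games with a nonempty core, and it is in force throughout this section.

**Theorem 1** (Hamed and Shamma [1, Theorem 1]). *Under Assumption 1, the Coalition Proposal algorithm, started at any feasible state, almost surely reaches a core solution after finitely many iterations and remains there.*

We begin with the routine facts about the dynamics.

**Proposition 1.** *The states reachable from a feasible state are feasible and finite in number. Core solutions are absorbing.*

*Proof.* Both outcomes keep the aspirations on the grid and preserve $a_i\ge v(\{i\})$. A newly formed coalition $S$ satisfies $a(S)\le v(S)$ by the rule that forms it, and the aspirations in all other surviving coalitions are unchanged. Hence feasibility is preserved.

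An aspiration $a_i$ increases only when $i$ successfully proposes some $J$, and immediately afterwards
$$a_i\le v(J)-\sum_{j\in J\setminus\{i\}}v(\{j\}).$$
The aspirations therefore stay in a bounded part of the grid, which gives finiteness.

At a core solution, every proposal fails and no player is free, so nothing changes. ∎

### B. The Steering Sequence

Fix $(\mathbf x,\rho)$ as in Assumption 1, and call player $i$ **overpaid** if $a_i>x_i$. We use two kinds of moves at feasible states.

- **Withdrawal of a free player $i$.** The player proposes $\{i\}$ until it is no longer free. These proposals fail because $a_i\ge v(\{i\})$. After finitely many of them, $\{i\}$ is formed and $a_i=v(\{i\})\le x_i$. No coalition is dissolved.

- **Bid for a coalition $S$ that blocks $\mathbf a$.** Since $a(S)<v(S)\le x(S)$, some $i\in S$ has $a_i<x_i$. This player proposes $S$. All these numbers lie on the grid, so the proposal succeeds and the new aspiration $a_i+\delta$ is at most $x_i$.

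Each move changes only the proposer's aspiration and leaves it at most $x_i$. Thus *neither move creates an overpaid player*.

**Proposition 2.** *From every feasible state, some core solution is reachable.*

*Proof.* Go to a reachable state with the fewest overpaid players. From there, make withdrawals and bids for coalitions of $\rho$, in any order, for as long as one is available.

This process stops. Once a bid has formed $T\in\rho$, the members of $T$ are never free again, because the other coalitions of $\rho$ are disjoint from $T$. From then on $a(T)$ never decreases, and each further bid for $T$ raises it by $\delta$ without exceeding $v(T)$. So there are finitely many bids. Each withdrawal reduces the number of free players, so at most $n$ withdrawals occur in a row.

Let $(\mathbf a,\mathcal C)$ be the final state. No player is free, so $\mathcal C$ is a partition of $N$. No coalition of $\rho$ blocks $\mathbf a$, so
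$$a(N)\ge\sum_{T\in\rho}v(T)=x(N).$$

Suppose that some coalition blocks $\mathbf a$. A bid for it gives a state $(\mathbf a',\mathcal C')$ with
$$a'(N)=a(N)+\delta>x(N).$$
Every $S\in\mathcal C'$ satisfies $a'(S)\le v(S)\le x(S)$, so the excess lies with the free players, and one of them is overpaid. Its withdrawal reduces the number of overpaid players below the minimum, a contradiction.

Hence no coalition blocks $\mathbf a$. Together with feasibility, this gives $a(S)=v(S)$ for all $S\in\mathcal C$, so $(\mathbf a,\mathcal C)$ is a core solution. ∎

*Proof of Theorem 1.* By Proposition 1, the algorithm moves within a finite set of feasible states. By Proposition 2, there are therefore $L\ge1$ and $p>0$ such that, from each of these states, a core solution is reached within $L$ iterations with probability at least $p$. The probability of reaching none within $kL$ iterations is at most $(1-p)^k$, which tends to zero. A core solution, once reached, is never left. ∎

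### C. Remarks on the Model

The proof is complete. The following remarks concern two conventions of the algorithm.

**Remark 1.** The algorithm in [1] requires initial aspirations on the grid, and Definition 3 records this requirement. It cannot be dropped. Take $n=2$, $\delta=1$, $v(N)=1$, and singleton values $0$. The state with $\mathbf a=(1/2,0)$ and $\mathcal C=\{N\}$ never changes, although $N$ blocks $\mathbf a$.

**Remark 2.** Withdrawals use singleton proposals, which Algorithm 1 of [1] permits. For $n\ge2$, the theorem also holds if singletons are never proposed. Bids remain available, since a singleton never blocks at a feasible state. Replace withdrawals by *concessions*: when no coalition blocks, a free player proposes $N$ once and fails. Neither bids nor concessions increase $E=\sum_i\max\{a_i-x_i,0\}$.

Consider the reachable states that minimize $E$. Each has $a(N)\le x(N)$. Otherwise we could bid until no coalition blocks, which only raises $a(N)$, and then find a free overpaid player as above, whose concession would lower $E$. If some coalition blocks at a minimizer, a bid leads to another minimizer, so $a(N)+\delta\le x(N)$ and some coalition of $\rho$ blocks as well. Thus a minimizer that is not a core solution admits a concession or a bid for a coalition of $\rho$. These moves run out: the bids are finite in number as before, and each concession lowers an aspiration or the number of free players. They therefore end at a core solution.

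## V. AN ILLUSTRATIVE EXAMPLE

Let $N=\{1,2,3\}$ and $\delta=1$. Let $v(\{1,2\})=v(\{1,3\})=2$, and give every other coalition the value $0$. Fix the core solution $\mathbf x=(2,0,0)$, $\rho=\{\{1,2\},\{3\}\}$. The table shows a steering sequence.

| Move | $\mathbf a$ | Formed coalitions | Overpaid players |
|---|---|---|---|
| Initial state | $(0,2,0)$ | $\{1,2\},\{3\}$ | player 2 |
| Player 1 bids for $\{1,3\}$ | $(1,2,0)$ | $\{1,3\}$ | player 2 |
| Player 2 withdraws | $(1,0,0)$ | $\{1,3\},\{2\}$ | none |
| Player 1 bids for $\{1,2\}$ | $(2,0,0)$ | $\{1,2\}$ | none |
| Player 3 withdraws | $(2,0,0)$ | $\{1,2\},\{3\}$ | none |

Initially no player is free and no coalition of $\rho$ blocks, but $\{1,3\}$ does. The bid for $\{1,3\}$ lifts the total aspiration above $x(N)=2$ and frees the overpaid player. After that player withdraws, the number of overpaid players is minimal. The remaining moves use only singletons and coalitions of $\rho$, as in Proposition 2.

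In the last move, the free player is already at its singleton value, so its failed proposal does not lower its aspiration. The second stage in [1] relies on such a decrease and would need a separate, easy case for this situation. A withdrawal covers it with no case distinction.

## VI. CONCLUSION

Under the grid assumptions of [1], almost sure convergence of the Coalition Proposal algorithm to a core solution follows from one extremal choice. From a reachable state with the fewest overpaid players, withdrawals and bids within a core partition must stop. They stop at a core solution, since any remaining blocking coalition would allow one more overpaid player to withdraw.
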